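\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mdframed}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ea}{E_{\mathrm{amf}}}
\newcommand{\Er}{E_{\mathrm{rof}}}
\newcommand{\Ec}{E_{\mathrm{cv}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Eqn}[1]{Eqn.~\eqref{#1}}
\newcommand{\Sec}[1]{Section~\ref{#1}}

\title{Active Mean Fields by Direct Comparison: A Short Proof of the
Connections with Chan-Vese and Rudin-Osher-Fatemi Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic segmentation assigns to each image location a probability of
belonging to the object. The Active Mean Fields (AMF) model of Niethammer,
Pohl, Janoos and Wells obtains these probabilities by minimizing the sum of a
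data term, a negative entropy and a total variation. Their central result is
that the minimizer is the sigmoid of the Rudin-Osher-Fatemi (ROF) denoising of
the log-likelihood ratio. However, their derivation is formal, and the
established ways of justifying it require the coarea formula or the structure
of the subgradients of total variation. We give a proof that needs neither. It
turns each competitor for the AMF problem into one explicit competitor for the
ROF problem and compares the energies. The proof holds for all
square-integrable data, on any bounded open set and in any dimension. It also
shows that an ROF energy error of $\varepsilon$ causes an AMF energy error of at
most $\varepsilon/4$, which is sharp. The same comparison yields the
Chan-Vese segmentations and the relations between the exact and the
approximate posterior.
\end{abstract}

\section{Introduction}

A segmentation is more useful when it comes with a measure of confidence. The
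Active Mean Fields (AMF) model of Niethammer et al.~\cite{amf} provides one by
approximating the posterior on binary labelings, under a boundary length prior,
by independent labels with probabilities $\theta(x)$. The model is practical
because of its connection to Rudin-Osher-Fatemi (ROF) denoising~\cite{rof}. If
$\psi$ is the log-likelihood ratio, $\alpha$ the regularization weight and
$\sigma(s)=(1+e^{-s})^{-1}$ the sigmoid, then the optimal probabilities are
\begin{equation}\label{eq:main}
  \theta^*=\sigma\bigl(\mathrm{ROFsolve}(\psi,\alpha)\bigr).
\end{equation}
This is the central result of~\cite{amf}. The present article proves it by an
elementary comparison of the two energies.

\subsection{Motivations}

\Eqn{eq:main} is derived in~\cite{amf} by matching Euler-Lagrange equations:
the curvature $\kappa(\phi)=\nabla\cdot(\nabla\phi/|\nabla\phi|)$ does not
change when $\phi$ is replaced by $\sigma(\phi)$. This presupposes a smooth
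solution with non-vanishing gradient. ROF solutions typically have plateaus and
jumps, and $\kappa(\phi)$ may be undefined at every point
(\Sec{SecPlateaus}). The argument can be repaired with the finer theory of
functions of bounded variation. Our aim is a complete proof that does without
this theory.

\subsection{Contributions}

This article provides:
\begin{itemize}
\item A proof that \Eqn{eq:main} gives the unique AMF minimizer for every
  $\psi\in L^2$, with no regularity assumed of the solution or of the boundary
  of the domain.
\item A stronger form of this result, which bounds the AMF energy error by one
  quarter of the ROF energy error when the ROF problem is solved inexactly.
\item Proofs, by the same comparison, that the level-sets of the solution solve
  the Chan-Vese problems~\cite{cv} and that the approximate posterior
  reproduces the mode and the level-set probability ratios of the exact one.
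\end{itemize}

\subsection{Background}

It is well known that the level-sets of an ROF solution solve binary
segmentation problems; see Chambolle~\cite{chambolle}, the survey~\cite{ccnp}
and, for the link to Chan-Vese, Cai et al.~\cite{cai}. The classical proof
combines the submodularity of the perimeter, a comparison lemma for the binary
minimizers and the coarea formula.

The shortest rigorous route to \Eqn{eq:main} that we can assemble from the
literature uses subgradients. ROF optimality makes $(\psi-\phi)/\alpha$ a
subgradient of total variation (TV) at the solution $\phi$. Subgradients are
characterized through level-sets by means of the coarea and layer-cake
formulas; see Chambolle et al.~\cite[Proposition~3]{cdpp}, who work in the
plane. One direction of this characterization passes from $\phi$ to its
level-sets, the other passes from these to $\sigma(\phi)$, and convexity
finishes the proof. Alternatively, the Euler-Lagrange equations can be given a
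meaning through Anzellotti's pairing~\cite{anzellotti}. In related work,
Grasmair~\cite{grasmair} used a coarea formula to prove the equivalence of two
TV models for multiplicative noise.

In finite dimensions, reductions to least squares go back at least to
Fujishige~\cite{fujishige}; for TV penalties see~\cite{dk,vu}. The closest
discrete counterpart of \Eqn{eq:main}, including the agreement of modes, is due
to Djolonga and Krause~\cite{djolonga}. On a graph the subgradients of TV
depend only on the signs of the differences along
edges~\cite[Remark~2.2]{kss}, so the formal argument is easily justified there.
The difficulty lies in the continuum.

Both of our ingredients are known. The splitting inequality, \Eqn{eq:split}, is
one half of the additivity of TV on comonotone functions
(compare~\cite{schmeidler}). It is also a special case of the contraction
inequality of B\'enilan and Crandall~\cite{bc}; see also~\cite{puchert}. The
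entropy bound, \Eqn{eq:taylor}, is Pinsker's inequality for Bernoulli
variables. We prove both below. To our knowledge, their combination into the
comparison of \Eqn{eq:compare} and the resulting error bound are new.

\subsection{Comparison Approach}

Let $\phi$ be the ROF solution and let $\theta$ be any probability field. We
remove $4\sigma(\phi)$ from $\phi$ and put $4\theta$ in its place:
\[
  w=\phi-4\sigma(\phi)+4\theta .
\]
Since $0\le4\sigma'\le1$, the removal lowers the total variation by the full
amount $4\,\TV[\sigma(\phi)]$. The insertion raises it by at most
$4\,\TV[\theta]$. The quadratic cost of the move is covered by the convexity of
the entropy term.

\medskip
\begin{mdframed}
If $\theta$ had lower AMF energy than $\sigma(\phi)$, then $w$ would have lower
ROF energy than $\phi$. This is the whole proof of \Eqn{eq:main}. It involves
no level-sets, coarea formula, subgradients, duality or Euler-Lagrange
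equations.
\end{mdframed}

\subsection{Structure of the Article}

\Sec{SecAMF} defines the energies and proves the one inequality on which the
article rests. \Sec{SecConnections} applies it to the Chan-Vese and ROF models.
The proof of \Eqn{eq:main} consists of Sections~\ref{SecExchange}
and~\ref{SecROF}. \Sec{SecProperties} treats the posterior and inexact solvers,
\Sec{SecExamples} gives examples, and \Sec{SecConclusions} concludes. A formula
for the posterior error in terms of boundary normals is derived in the
appendix.

\section{Active Mean Fields (AMF)}\label{SecAMF}

This section recalls total variation (\Sec{SecTV}), sets up the two
minimization problems (\Sec{SecEnergies}) and estimates the effect of
exchanging part of a function (\Sec{SecExchange}).

Throughout, $\cX\subset\R^n$ is a non-empty bounded open set (the interior of
the image domain), $\psi\in L^2(\cX)$, and $\alpha=v\lambda>0$, where $v$ is
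the pixel area and $\lambda$ the weight of the length prior. Functions that
agree almost everywhere are identified, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Total Variation}\label{SecTV}

For $u\in L^1(\cX)$ let
\[
  \TV[u]\triangleq\sup\Bigl\{\int_\cX u\,\nabla\cdot\xi\,dx:\
  \xi\in C_c^1(\cX;\R^n),\ |\xi|\le1\Bigr\}.
\]
This equals $\int_\cX|\nabla u|\,dx$ when $u$ is $C^1$. As the supremum of a
symmetric family of continuous linear functionals, $\TV$ is subadditive,
absolutely homogeneous and lower semicontinuous on $L^1$. Outside the appendix,
the only result about $\TV$ that we quote is smooth
approximation~\cite[Theorem~3.9]{afp}: if $\TV[u]<\infty$, there are
$u_k\in C^\infty(\cX)$ with
\begin{equation}\label{eq:approx}
  u_k\to u\ \text{ in }L^1(\cX),\qquad \int_\cX|\nabla u_k|\,dx\to\TV[u].
\end{equation}
We write $V\triangleq\{u\in L^2(\cX):\TV[u]<\infty\}$ and
$\Theta\triangleq\{\theta\in V:0\le\theta\le1\}$.

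\subsection{Variational Problems}\label{SecEnergies}

Let $f(r)\triangleq r\ln r+(1-r)\ln(1-r)$, with $f(0)=f(1)=0$. The AMF and ROF
energies are\footnote{The ROF integrand is printed in~\cite{amf} as
$(u-\psi)^2+\frac\alpha2|\nabla u|$. The Euler-Lagrange equation used there,
$u-\psi-\alpha\kappa(u)=0$, belongs to the normalization of \Eqn{eq:rof}, which
is the one needed for \Eqn{eq:main}.}
\begin{align}
  \Ea(\theta)&\triangleq\int_\cX\bigl(f(\theta)-\psi\theta\bigr)\,dx
     +\alpha\,\TV[\theta], &&\theta\in\Theta,\label{eq:amf}\\
  \Er(u)&\triangleq\frac12\int_\cX(u-\psi)^2\,dx+\alpha\,\TV[u],
     &&u\in V.\label{eq:rof}
\end{align}
The ROF energy has exactly one minimizer, for the following standard reason.
With $m=\inf\Er$, the parallelogram law and $\Er(\frac{u+w}2)\ge m$ give
$\frac14\|u-w\|^2\le\Er(u)+\Er(w)-2m$. Hence all minimizing sequences converge
in $L^2$ to the same limit, which is a minimizer by lower semicontinuity. We
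denote it by
\[
  \phi\triangleq\mathrm{ROFsolve}(\psi,\alpha).
\]

\subsection{Exchange Inequality}\label{SecExchange}

Let $t>0$ and $g\in C^1(\R)$ satisfy $0\le tg'\le1$. For smooth $u$,
\[
  |\nabla(u-tg(u))|+t\,|\nabla(g(u))|
  =(1-tg'(u))\,|\nabla u|+tg'(u)\,|\nabla u|=|\nabla u| .
\]
For general $u\in V$, integrate this identity for the functions $u_k$ of
\Eqn{eq:approx}. As $g$ is Lipschitz and $\cX$ is bounded, $g(u)\in L^2$ and
$g(u_k)\to g(u)$ in $L^1$. Lower semicontinuity therefore gives
\begin{equation}\label{eq:split}
  \TV[u-tg(u)]+t\,\TV[g(u)]\le\TV[u].
\end{equation}
In particular $g(u)\in V$.

Now take $\theta\in V$ and set $\delta\triangleq\theta-g(u)$. Since
$u+t\delta=(u-tg(u))+t\theta$, the triangle inequality and \Eqn{eq:split} give
$\TV[u+t\delta]\le\TV[u]-t\,\TV[g(u)]+t\,\TV[\theta]$. Expanding the square in
\Eqn{eq:rof}, we obtain for all $u,\theta\in V$
\begin{equation}\label{eq:exchange}
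  \frac{\Er(u+t\delta)-\Er(u)}{t}\le
  \int_\cX\Bigl((u-\psi)\delta+\frac t2\delta^2\Bigr)dx
  +\alpha\bigl(\TV[\theta]-\TV[g(u)]\bigr),
\end{equation}
which we call the \emph{exchange inequality}.

\section{Connections to Chan-Vese and ROF}\label{SecConnections}

Each connection comes from one choice of $g$ in the exchange inequality. A
steep sigmoid gives the Chan-Vese segmentations (\Sec{SecCV}), and $\sigma$
itself gives \Eqn{eq:main} (\Sec{SecROF}). The two subsections are independent.

\subsection{Connection to Chan-Vese}\label{SecCV}

With fixed likelihoods and an area weight $\nu\in\R$, the generalized Chan-Vese
energy of $\theta\in\Theta$ is
\[
  \Ec^\nu(\theta)\triangleq\int_\cX(\nu-\psi)\theta\,dx+\alpha\,\TV[\theta]
  =G(\theta)+\int_\cX(\nu-\phi)\theta\,dx,
\]
where, for $w\in L^2(\cX)$,
\[
  G(w)\triangleq\int_\cX(\phi-\psi)w\,dx+\alpha\,\TV[w].
\]
Consider the labelings $z_\nu^-\triangleq\one_{\{\phi>\nu\}}$ and
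$z_\nu^+\triangleq\one_{\{\phi\ge\nu\}}$. Fix a sign and let
$g_t(s)\triangleq\sigma\bigl((s-\nu\pm\sqrt t)/t\bigr)$. Then
$0\le tg_t'\le\frac14$. As $t\downarrow0$ we have $g_t(\phi)\to z_\nu^\pm$
pointwise and boundedly, hence in $L^2$. For $u=\phi$ the left side of
\Eqn{eq:exchange} is non-negative, so
\[
  G(g_t(\phi))\le G(\theta)+\tfrac t2\|\theta-g_t(\phi)\|^2
  \qquad\text{for all }\theta\in V.
\]
By lower semicontinuity, $G(z_\nu^\pm)\le G(\theta)$. The choice $\theta=0$
shows that $G(z_\nu^\pm)\le0$, and so $z_\nu^\pm\in V$. The choice
$\theta=2z_\nu^\pm$ then shows that $G(z_\nu^\pm)\ge0$. Thus
\begin{equation}\label{eq:G}
  G\ge0\ \text{ on }V,\qquad G(z_\nu^\pm)=0\ \text{ for every }\nu\in\R.
\end{equation}
For $\theta\in\Theta$ the product $(\nu-\phi)(\theta-z_\nu^\pm)$ is
non-negative, so that
\begin{equation}\label{eq:cv}
  \Ec^\nu(\theta)-\Ec^\nu(z_\nu^\pm)
  =G(\theta)+\int_\cX|\phi-\nu|\,|\theta-z_\nu^\pm|\,dx\ \ge\ 0 .
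\end{equation}
In other words, \emph{for every $\nu$, both $z_\nu^-$ and $z_\nu^+$ are global
minimizers of the Chan-Vese energy, among relaxed as well as binary labelings,
and every minimizer lies between them.}

\subsection{Connection between AMF and ROF Models}\label{SecROF}

Let $u\in V$, $\theta\in\Theta$ and $\delta=\theta-\sigma(u)$. Since
$f'(\sigma(s))=s$ and $f''(r)=\frac1{r(1-r)}\ge4$, Taylor's formula gives the
pointwise bound
\begin{equation}\label{eq:taylor}
  f(\theta)-f(\sigma(u))\ge u\delta+2\delta^2,
\end{equation}
which extends to the values $\theta=0,1$ by continuity. Since
$\sigma'=\sigma(1-\sigma)\in(0,\frac14]$, \Sec{SecExchange} applies with
$g=\sigma$ and $t=4$. Hence $\sigma(u)\in\Theta$, and \Eqn{eq:taylor} followed
by \Eqn{eq:exchange} gives
\begin{equation}\label{eq:compare}
\begin{aligned}
  \Ea(\theta)-\Ea(\sigma(u))
  &\ge\int_\cX\bigl((u-\psi)\delta+2\delta^2\bigr)dx
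      +\alpha\bigl(\TV[\theta]-\TV[\sigma(u)]\bigr)\\
  &\ge\tfrac14\bigl(\Er(u+4\delta)-\Er(u)\bigr).
\end{aligned}
\end{equation}
For $u=\phi$, the unique ROF minimizer, the last expression is positive unless
$\delta=0$. This proves the main result.

\medskip
\begin{mdframed}
\textbf{Theorem.} \emph{For every bounded open $\cX\subset\R^n$, every
$\psi\in L^2(\cX)$ and every $\alpha=v\lambda>0$, the AMF energy has exactly
one minimizer, namely
$\theta^*=\sigma(\mathrm{ROFsolve}(\psi,v\lambda))$.}
\end{mdframed}

\section{Additional Properties of AMF}\label{SecProperties}

Next we recover the approximation properties stated in~\cite{amf}
(\Sec{SecApprox}) and bound the error caused by an inexact ROF solver
(\Sec{SecInexact}).

\subsection{Approximation Properties}\label{SecApprox}

For a binary labeling $z\in\Theta$, the continuum forms of the exact and the
approximate posterior in~\cite{amf} are
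\[
  \ln P(z|y)=v^{-1}\!\int_\cX z\psi\,dx-\lambda\,\TV[z]+\mathrm{const},\qquad
  \ln Q(z;\theta^*)=v^{-1}\!\int_\cX z\phi\,dx+\mathrm{const}.
\]
These expressions serve only to define probability ratios and modes. Let
$z_0\triangleq\one_{\{\phi>0\}}$. Because $G(z_0)=0$, subtraction gives
\begin{equation}\label{eq:ratio}
  \ln\frac{P(z|y)}{P(z_0|y)}-\ln\frac{Q(z;\theta^*)}{Q(z_0;\theta^*)}
  =-\frac{G(z)}{v}.
\end{equation}
We conclude the following.
\begin{itemize}
\item[a)] The labeling $z_0$ maximizes $Q$, by inspection, and $P$, by
  \Eqn{eq:cv} with $\nu=0$. If $\{\phi=0\}$ is a null set, it is the only
  maximizer of either.
\item[b)] The two ratios agree for every super-level-set $z=z_\nu^\pm$, by
  \Eqn{eq:G}.
\item[c)] Suppose the boundary of $z$ lies in an open set where $\phi$ is $C^1$
  and $\nabla\phi\ne0$, so that the angle $\omega$ between its outward normal
  and $-\nabla\phi$ is defined. Then \Eqn{eq:ratio} equals
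  $-2\lambda\int\sin^2(\omega/2)\,ds$, integrated over that boundary (see the
  appendix).
\item[d)] For every $z$, the ratio for $Q$ is at least the ratio for $P$, by
  \Eqn{eq:G}.
\end{itemize}

\subsection{Inexact ROF Solutions}\label{SecInexact}

\Eqn{eq:compare} does not require $u$ to be optimal. Taking $\theta=\theta^*$
and using $\Er(u+4\delta)\ge\min\Er$, we find for every $u\in V$
\begin{equation}\label{eq:gap}
  \Ea(\sigma(u))-\min\Ea\ \le\ \tfrac14\bigl(\Er(u)-\min\Er\bigr).
\end{equation}
Any convergence rate or stopping certificate for the energy of \Eqn{eq:rof}
therefore carries over to the AMF energy.

\section{Examples}\label{SecExamples}

This section shows the scope of the results on constant data
(\Sec{SecConstant}), on a step edge (\Sec{SecPlateaus}) and on pixel lattices
(\Sec{SecLattice}).

\subsection{Homogeneous Images}\label{SecConstant}

If $\psi$ is constant, then $\Er(\psi)=0$ and so $\theta^*=\sigma(\psi)$. This
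is the unbiasedness property of~\cite{amf}. Take in particular $\psi=0$ and a
constant $u=c$. The ROF energy error is $|\cX|c^2/2$, while the AMF energy
error is $|\cX|(f(\sigma(c))+\ln2)=|\cX|c^2/8+O(c^4)$ as $c\to0$. Hence the
constant $\frac14$ in \Eqn{eq:gap} cannot be lowered. Furthermore, $z=0$ and
$z=1$ are then both modes of $P$ and of $Q$, so uniqueness in a) can fail when
$\{\phi=0\}$ has positive measure.

\subsection{Plateaus and Jumps}\label{SecPlateaus}

Let $\cX=(-1,1)$ and $\psi=b\sgn x$ with $b>\alpha$. Every $u\in V$ satisfies
$\int_\cX u\sgn x\,dx=\int_0^1(u(x)-u(-x))\,dx\le\TV[u]$, and therefore
\[
  \Er(u)\ge\int_\cX\Bigl(\tfrac12(u-\psi)^2+\alpha u\sgn x\Bigr)dx .
\]
The function $(b-\alpha)\sgn x$ minimizes the right side pointwise and gives
equality, so it is $\phi$. It jumps at the origin and has zero gradient
elsewhere. The curvature $\kappa(\phi)$ is thus defined nowhere, whereas the
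theorem applies and gives $\theta^*=\sigma((b-\alpha)\sgn x)$.

\subsection{Pixel Lattices}\label{SecLattice}

On a finite graph, let $\TV[u]=\sum_{i,j}a_{ij}|u_i-u_j|$ with $a_{ij}\ge0$.
\Eqn{eq:split} holds edge by edge, because $g(s)$ and $s-tg(s)$ are both
non-decreasing. With sums in place of integrals, all results of
Sections~\ref{SecConnections} and~\ref{SecProperties} except c) follow by the
same proofs.

In contrast, \Eqn{eq:main} need not be exact for the isotropic
finite-difference discretization; see~\cite{kss} for a related failure. On
three pixels take $\TV[u]=((u_2-u_1)^2+(u_3-u_1)^2)^{1/2}$, $\alpha=5$ and
$\psi=(-7,6,8)$. The gradient of $\Er$ vanishes at $\phi=(0,3,4)$. For the
gradient of $\Ea$ to vanish at $\sigma(\phi)$ we would need
$(\sigma(3)-\sigma(0))/3=(\sigma(4)-\sigma(0))/4$, which contradicts the strict
concavity of $\sigma$ on $[0,\infty)$.

\section{Conclusions}\label{SecConclusions}

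We proved the reduction of AMF to ROF by testing the ROF solution against the
single competitor $\phi+4(\theta-\sigma(\phi))$. Because total variation is
never differentiated in this proof, plateaus and jumps need no special
treatment. Because optimality is used only in the last line, inexact solutions
are covered as well. The argument relies on $\phi$ being scalar, through
\Eqn{eq:split}, and does not address the multi-label question raised
in~\cite{amf}.

\appendix
\section*{Appendix: Probability Ratios and Boundary Normals}

We prove property c) of \Sec{SecApprox}, which is obtained in~\cite{amf} from
the formal Euler-Lagrange equation. No other result depends on it. Recall that
for $u\in V$ the distributional gradient $Du$ is a vector measure with
$|Du|(\cX)=\TV[u]$.

Let $U\subset\cX$ be open, with $\phi\in C^1(U)$ and $\nabla\phi\ne0$ on $U$,
and put $e\triangleq\nabla\phi/|\nabla\phi|$. For a binary $z\in\Theta$ write
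$Dz=-N\,ds$, where $ds=|Dz|$ is the boundary measure and $N$ the outward unit
normal. The hypothesis of c) is that $ds$ is concentrated on $U$, and by
definition $\cos\omega=-N\cdot e$.

For $\eta\in W^{1,1}(\cX)\cap L^2(\cX)$ and $t\in\R$,
\[
  \TV[\phi+t\eta]-\TV[\phi]\le
  \int_U\bigl(|\nabla\phi+t\nabla\eta|-|\nabla\phi|\bigr)dx
  +|t|\int_{\cX\setminus U}|\nabla\eta|\,dx .
\]
Insert this into $\Er(\phi+t\eta)-\Er(\phi)\ge0$, divide by $|t|$, and let
$t\to0$ from each side. The difference quotients on $U$ are dominated by
$|\nabla\eta|$, so
\[
  \Bigl|\int_\cX(\phi-\psi)\eta\,dx+\alpha\int_Ue\cdot\nabla\eta\,dx\Bigr|
  \le\alpha\int_{\cX\setminus U}|\nabla\eta|\,dx .
\]
For any cutoff $\chi\in C_c(U)$ with $0\le\chi\le1$, it follows that
\[
  \Bigl|\int_\cX(\phi-\psi)\eta\,dx+\alpha\int_U\chi\,e\cdot\nabla\eta\,dx\Bigr|
  \le\alpha\int_\cX(1-\chi)|\nabla\eta|\,dx .
\]
Let $\eta_k$ be the approximations of $z$ from \Eqn{eq:approx}, truncated to
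$[0,1]$. Then $\eta_k\to z$ in $L^2$ and
$\limsup\int_\cX|\nabla\eta_k|\,dx\le\TV[z]$. Consequently
$\nabla\eta_k\,dx\to Dz$ against compactly supported continuous vector fields,
and so $\liminf\int\chi|\nabla\eta_k|\,dx\ge\int\chi\,ds$. Taking $\eta=\eta_k$
and passing to the limit,
\[
  \Bigl|\int_\cX(\phi-\psi)z\,dx+\alpha\int\chi\cos\omega\,ds\Bigr|
  \le\alpha\int(1-\chi)\,ds .
\]
As $\chi$ increases to $\one_U$, the right side tends to zero. Hence
$G(z)=\alpha\int(1-\cos\omega)\,ds$, and \Eqn{eq:ratio} becomes
\[
  \ln\frac{P(z|y)}{P(z_0|y)}-\ln\frac{Q(z;\theta^*)}{Q(z_0;\theta^*)}
  =-2\lambda\int\sin^2\Bigl(\frac\omega2\Bigr)\,ds .
\]

\end{document}
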